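# The Łojasiewicz Exponent of Sumrate Maximization and the Error of Inexact Precoding Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract—** Convergence guarantees for learning passive intelligent reflecting surface (IRS) beamformers with an inexact precoding oracle convert the oracle's sumrate gap into a distance from the optimal precoders. The conversion uses a Łojasiewicz inequality whose exponent is unknown. We determine how this exponent scales with the number of users $K$. For MISO downlink networks with a fixed number $M\ge2$ of antennas per transmitter, the worst-case exponent is $2^{-\Theta(K)}$. This order is attained by an explicit network with bounded gains, on which the WMMSE algorithm can need doubly exponentially many iterations to come within a constant distance of an optimal precoder. With a single transmitter, the exponent is at least $48^{-3(M^2+1)}$ for every $K$. For a single transmitter under Rician fading, no exponent admits a constant that is uniform over channels, but an averaged inequality holds. Every oracle with mean sumrate gap $\bar\delta$ has mean distance $O(\sqrt{\bar\delta\log(1/\bar\delta)})$ from the optimal precoders, with a polynomial constant, and the logarithm cannot be removed.

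## I. Introduction

Passive intelligent reflecting surfaces (IRSs) improve wireless links by reshaping the propagation environment. Since a surface is costly to reconfigure, its parameters are naturally tuned on a slow timescale, while the transmit precoders follow the instantaneous channel [3]. The result is a two-stage stochastic program whose second stage is typically weighted sumrate maximization.

Hashmi, Pougkakiotis and Kalogerias [2] proposed a model-free method for this program, assuming that the second stage is solved exactly. Sumrate maximization is NP-hard in general [7], and in practice one runs a few iterations of the weighted minimum mean square error (WMMSE) algorithm [4]. The same authors therefore introduced iZoSGA [1], which accepts an *inexact oracle*. Its stationarity bound contains the mean *distance* between the oracle's output and the optimal precoders.

An oracle, however, is designed to lose little *sumrate*. To connect the two errors, [1, Section IV] invokes a Łojasiewicz inequality,
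$$\text{distance}\le C\cdot(\text{sumrate gap})^{\eta},$$
and assumes that $C$ is uniform over channels. No estimate of $\eta$ is given. The later paper [5] retains this assumption, while [6] avoids distances by using a different algorithm and a surrogate notion of stationarity. This leaves a basic question: *how close to an optimal precoder must a nearly optimal precoder be?*

Existing results do not answer it. Shao, Ma, Liu and Xu [8] recently proved that WMMSE finds an $\epsilon$-near stationary point in $O(\epsilon^{-2})$ iterations, but this does not locate the point. Polynomial systems admit effective Łojasiewicz exponents [9], and repeated squaring shows that these can be exponentially small [10], [11]. Structured problems can behave much better, as shallow matrix factorization does (see [12] and its references). Generic linear perturbations give quadratic growth in semialgebraic problems [13], but with unspecified constants. We know of no previous estimate of the exponent of the sumrate.

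*In this work*, we give three answers.

1. For networks with $K$ users and a fixed number $M\ge2$ of antennas per transmitter, the worst-case exponent is $2^{-\Theta(K)}$ (Theorem 1). As a consequence, there is a 40-user network and a starting point from which WMMSE needs more than $10^{16}$ iterations to come within distance $1/16$ of an optimal precoder (Corollary 1).
2. With a single transmitter, which is the model simulated in [1], the exponent has a positive lower bound that does not depend on $K$ (Theorem 2).
3. With a single transmitter and Rician fading, the uniform inequality fails for every exponent (Proposition 1). The mean distance nevertheless obeys a sharp bound of order $\sqrt{\bar\delta\log(1/\bar\delta)}$ in the mean gap $\bar\delta$ (Theorem 3).

Several ingredients are classical. We use repeated squaring [10], [11], uplink–downlink duality [16], [17], a count of active users like that of Yu and Rhee for sum capacity [18], and the one-variable threshold argument behind isolation lemmas [14], [15]. The main new ingredient is a network of ten users that enforces $y=x^2$ *exactly*, at a sumrate cost that does not depend on $x$. Exactness matters because a residual of any fixed order would destroy the exponential degeneracy.

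Section II states the problem and the technical lemmas. Section III treats the worst case, Section IV treats fading, and Section V concludes.

*Notation:* The norm $\|\cdot\|$ is Euclidean for vectors and stacked precoders, and is the induced norm for square matrices. Logarithms are natural, and square roots of vectors are entrywise. The identity matrix is $\mathbf I$, and $\mathcal Q$ is the probability simplex in $\mathbb R^K$. Constants denoted by $C$ may change from line to line.

## II. Problem Formulation and Preliminary Results

### A. Problem Formulation

Consider $B$ transmitters with $M$ antennas each, serving $K$ single-antenna users. User $k$ is served by transmitter $b(k)$ through a precoder $w_k\in\mathbb C^M$, and each transmitter serves at least one user. Let $h_{k,b}$ be the effective channel from transmitter $b$ to user $k$, and let $H$ collect all channels. For $W=(w_1,\dots,w_K)$, put
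$$T_k(W)\triangleq\sigma_k^2+\sum_j|h_{k,b(j)}^{\mathsf H}w_j|^2,\qquad I_k(W)\triangleq T_k(W)-|h_{k,b(k)}^{\mathsf H}w_k|^2 .$$
The second-stage problem is
$$\boxed{V\triangleq\max_{W\in\mathcal W}\Big\{F(W)\triangleq\sum_k\alpha_k\log\frac{T_k(W)}{I_k(W)}\Big\},}\tag{SSP}$$
where $\mathcal W$ imposes $\sum_{b(k)=b}\|w_k\|^2\le P_b$ for every $b$. All $\alpha_k$, $\sigma_k^2$ and $P_b$ are positive. The two errors of a feasible precoder are
$$\delta(W)\triangleq V-F(W),\qquad \varepsilon(W)\triangleq\operatorname{dist}\big(W,\arg\max\nolimits_{\mathcal W}F\big).$$
We also use the *interference prices*
$$\nu_k(W)\triangleq\alpha_k\Big(\frac1{I_k(W)}-\frac1{T_k(W)}\Big).$$

**Definition 1.** An exponent $\eta>0$ is *admissible* for an instance of (SSP) if $\varepsilon\le C\delta^\eta$ on $\mathcal W$ for some finite $C$. Let $\eta(M,K)$ be the supremum of the exponents admissible for every instance with the given $M$ and $K$. Let $\eta_1(M,K)$ be the same supremum over instances with $B=1$.

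The constant $C$ in this definition may depend on the instance.

### B. Assumptions

When $B=1$, we write $h_k$ for $h_{k,1}$ and rescale so that $P_1=\sigma_k^2=1$ and $\alpha_k\ge1$. We then set
$$A\triangleq\sum_k\alpha_k,\qquad g\triangleq\max_k\|h_k\|^2,\qquad\Gamma\triangleq1+g .$$
In the two-stage problem, the channels depend on the IRS parameters $\theta$ and a state of nature $\omega$. The following assumption is used only in Section IV.

**Assumption 1.** We have $B=1$, $M,K\ge2$, and $h_k=m_k(\theta,\omega)+\xi_k(\omega)$. For some $\kappa\ge1$ and every $\theta$:

- **(A1)** The vectors $\xi_k\sim\mathcal{CN}(0,\Phi_k)$ are independent of one another and of $(m_1,\dots,m_K)$.
- **(A2)** $\kappa^{-1}\mathbf I\preceq\Phi_k\preceq\kappa\mathbf I$ and $\mathbb E\|m_k\|^{200}\le\kappa^{200}$.

In a Rician model, $\xi_k$ is the scattered part of the direct link. The vector $m_k$ contains the mean of that link and the entire path through the IRS, whose structure is unrestricted. We have not optimized the order of the moment.

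### C. Technical Results

We use the following result of Kurdyka and Spodzieja [9, Corollary 6]. If $\Psi$ is a polynomial map on $\mathbb R^N$ of degree at most $d$, then near each of its zeros
$$\operatorname{dist}\big(z,\Psi^{-1}(0)\big)^{d(6d-3)^{N-1}}\le C\|\Psi(z)\|.\tag{1}$$
The sumrate is not a polynomial, but its gradient is rational, and this suffices.

**Lemma 1.** *Let $f$ be real-analytic on a product of spheres $\mathcal M\subset\mathbb R^n$, and let $y:\mathcal M\to\mathbb R^m$ be continuous. Suppose that the graph of $y$ is the common zero set of polynomials of degree at most $d$. Suppose also that the tangential gradient $\operatorname{grad}f(z)$ is a polynomial of degree at most $d$ in $(z,y(z))$. Then, on $\mathcal M$,*
$$\operatorname{dist}(z,\arg\max f)\le C\big(\max f-f(z)\big)^{(6d)^{-(n+m)}}.$$

*Proof.* Let $\Psi$ collect the equations of the graph and the components of the gradient. Its zeros are the pairs $(z,y(z))$ with $z$ critical. By (1), near each maximizer the distance from $z$ to the critical set is at most $C\|\operatorname{grad}f(z)\|^{1/R}$, where $R=d(6d-3)^{n+m-1}$.

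By Łojasiewicz's gradient inequality for analytic functions, all critical points sufficiently near a maximizer have the same value, so they are maximizers. Since $f$ is smooth on a compact manifold without boundary, $\|\operatorname{grad}f\|^2\le C(\max f-f)$. As $2R\le(6d)^{n+m}$, the claim holds near each maximizer. Compactness extends it to $\mathcal M$. ∎

For the rest of this section, $B=1$ and every $h_k$ is nonzero. On $\mathcal W$ we have $1\le I_k\le T_k\le\Gamma$. Serving only the strongest user gives $V\ge\log(1+g)\ge g/\Gamma$. Write $\lambda\triangleq\sum_k\nu_k$ and $\widehat W\triangleq W/\|W\|$, with $\widehat0$ an arbitrary unit precoder.

**Lemma 2.** *For $W\in\mathcal W$, we have $\lambda(W)\ge F(W)/\Gamma$, $\delta(\widehat W)\le\delta(W)$, and*
$$\|W-\widehat W\|^2\le1-\|W\|^2\le\Gamma^2\delta(W)/g .$$

*Proof.* The first claim follows from
$$\nu_k=\frac{\alpha_k}{T_k}\Big(\frac{T_k}{I_k}-1\Big)\ge\frac{\alpha_k}\Gamma\log\frac{T_k}{I_k}.$$
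Moreover, $\frac{d}{ds}F(e^{s/2}W)=\lambda(e^{s/2}W)$. Integrating gives $F(W)\le\|W\|^{2/\Gamma}F(\widehat W)$. This proves the second claim, and Bernoulli's inequality gives $\delta(W)\ge V(1-\|W\|^2)/\Gamma$. ∎

Next we give a quantitative form of uplink–downlink duality. For $q\in\mathcal Q$, define
$$\Sigma_k\triangleq\mathbf I+\sum_{j\ne k}q_jh_jh_j^{\mathsf H},\qquad s_k\triangleq h_k^{\mathsf H}\Sigma_k^{-1}h_k,\qquad v_k\triangleq\frac{\Sigma_k^{-1}h_k}{\sqrt{s_k}},$$
$$U(q)\triangleq\sum_k\alpha_k\log(1+q_ks_k),\qquad \mathcal R_q(W)\triangleq\big(\sqrt{q_kI_k(W)}\,v_k\big)_{k=1}^K .$$
Note that $\mathbf I\preceq\Sigma_k\preceq\Gamma\mathbf I$ and $v_k^{\mathsf H}\Sigma_kv_k=1$, so $\|v_k\|\le1$.

**Lemma 3.** *The map $\mathcal R_q$ has a unique fixed point $W_q$. It satisfies $\|W_q\|=1$ and $F(W_q)=U(q)$. For $W\in\mathcal W$ and $q,q'\in\mathcal Q$,*
$$\|W-W_{q'}\|\le2\Gamma^{3/2}\|W-\mathcal R_q(W)\|+6\Gamma^3\|\sqrt q-\sqrt{q'}\|.\tag{2}$$

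*Proof.* For $D=(d_1,\dots,d_K)$, set
$$\|D\|_q^2\triangleq\sum_kd_k^{\mathsf H}\Sigma_kd_k=\|D\|^2+\sum_kq_k\sum_{j\ne k}|h_k^{\mathsf H}d_j|^2 .$$
The number $\sqrt{I_k}$ is the norm of the vector $(1,(h_k^{\mathsf H}w_j)_{j\ne k})$. With $D=W-W'$, the triangle inequality therefore gives
$$\|\mathcal R_q(W)-\mathcal R_q(W')\|_q^2\le\|D\|_q^2-\|D\|^2\le(1-1/\Gamma)\|D\|_q^2 .$$
Thus $\mathcal R_q$ is a contraction. At its fixed point,
$$\|W_q\|_q^2=\sum_kq_kI_k=1+\|W_q\|_q^2-\|W_q\|^2,$$
so $\|W_q\|=1$. Also $|h_k^{\mathsf H}w_k|^2=q_kI_ks_k$ there, so $F(W_q)=U(q)$.

Since $1-\sqrt{1-1/\Gamma}\ge1/(2\Gamma)$, the contraction property yields
$$\|W-W_{q'}\|\le2\Gamma^{3/2}\|W-\mathcal R_{q'}(W)\|.\tag{3}$$
Along the segment from $q$ to $q'$,
$$\dot v_k=-\Sigma_k^{-1}\dot\Sigma_kv_k+\tfrac12(v_k^{\mathsf H}\dot\Sigma_kv_k)v_k .$$
Hence $\|v_k(q)-v_k(q')\|\le\frac32g\|q-q'\|_1\le3g\|\sqrt q-\sqrt{q'}\|$. It follows that
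$$\|\mathcal R_q(W)-\mathcal R_{q'}(W)\|\le\sqrt\Gamma(1+3g)\|\sqrt q-\sqrt{q'}\|.$$
Together with (3), this proves (2). ∎

The next lemma says that a nearly optimal precoder is nearly determined by its prices. The quantities $F$, $\varepsilon$ and $\nu$ do not change when any $w_k$ is multiplied by a phase.

**Lemma 4.** *(a) Suppose that $\|W\|=1$, $\delta(W)\le V/2$ and $h_k^{\mathsf H}w_k\ge0$ for all $k$. Put $q=\nu(W)/\lambda(W)$. Then, for every $q'\in\mathcal Q$,*
$$\|W-W_{q'}\|\le6\Gamma^3\|\sqrt q-\sqrt{q'}\|+7\Gamma^4\sqrt{A\delta(W)/g}.\tag{4}$$

*(b) We have $\max_{\mathcal Q}U=V$. Up to phases, the optimal precoders are the $W_q$ with $U(q)=V$.*

*(c) Let $L\triangleq12\Gamma^4/\sqrt g$. For every $W\in\mathcal W$ and every optimal $W^\star$,*
$$\varepsilon(W)\le L\Big(\big\|\sqrt{\nu(\widehat W)}-\sqrt{\nu(W^\star)}\big\|+\sqrt{A\delta(W)}\Big).\tag{5}$$

*Proof.* (a) Put $b_k=h_k^{\mathsf H}w_k$. Direct differentiation gives $\sum_kw_k^{\mathsf H}\,\partial F/\partial\bar w_k=\lambda$, so the tangential Wirtinger gradient is
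$$\rho_k=\frac{\partial F}{\partial\bar w_k}-\lambda w_k=\frac{\alpha_kb_k}{T_k}h_k-\lambda\Sigma_kw_k .$$

If $\rho\ne0$, move at unit speed along the great circle from $W$ in direction $\rho$. The initial slope of $F$ is $2\|\rho\|$. Each $T_k$ and $I_k$ has the form $1+u$ with $u\ge0$, $\dot u^2\le4gu$ and $|\ddot u|\le2g$. The second derivative of $\log(1+u)$ therefore lies in $[-3g,2g]$, and $\ddot F\ge-5gA$. Thus $\|\rho\|^2\le\frac52gA\delta$. By Lemma 2, $\lambda\ge g/(2\Gamma^2)$, so
$$\|\rho\|/\lambda\le\Gamma^2\sqrt{10A\delta/g}.\tag{6}$$

Now consider the quadratic $t\mapsto(w_k-tv_k)^{\mathsf H}\Sigma_k(w_k-tv_k)$ on $\mathbb R$. It is minimized at $t_1=b_k/\sqrt{s_k}$. At $t_2=\alpha_kb_k\sqrt{s_k}/(\lambda T_k)$, it equals $\rho_k^{\mathsf H}\Sigma_k^{-1}\rho_k/\lambda^2$. Since $t_1t_2=q_kI_k$, the number $\sqrt{q_kI_k}$ lies between $t_1$ and $t_2$. The quadratic is therefore at most $\|\rho_k\|^2/\lambda^2$ there. Hence $\|W-\mathcal R_q(W)\|\le\|\rho\|/\lambda$, and (4) follows from (2) and (6).

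(b) An optimal precoder has unit norm by Lemma 2. After adjusting its phases, (4) with $q'=q$ shows that it equals $W_q$. Conversely, every $W_q$ is feasible and has value $U(q)$.

(c) If $\delta(W)>V/2$, the right side of (5) exceeds $2$, and the claim is trivial. Otherwise, apply (4) to $\widehat W$, with adjusted phases and $q'=\nu(W^\star)/\lambda(W^\star)$. Since $\lambda(W^\star)\ge g/\Gamma^2$,
$$\|\sqrt q-\sqrt{q'}\|\le\frac{2\Gamma}{\sqrt g}\big\|\sqrt{\nu(\widehat W)}-\sqrt{\nu(W^\star)}\big\|.$$
Adding the bound on $\|W-\widehat W\|$ from Lemma 2 gives (5). ∎

## III. Worst-Case Exponent Analysis

### A. A Network That Squares

A *cell* consists of a transmitter with two antennas and two users, both labelled $+$ and $-$. The direct channel of user $\pm$ is the coordinate vector of antenna $\pm$. The two users of a cell have equal weights. The network $\mathcal N_n$ has $n$ stages of five cells each, and hence $10n$ users.

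Stage $i$ has one *primary* cell with power budget $1$. Its users have noise variance $1/2$ and hear no other transmitter. Their weight is $\beta_1=57$ in the first stage and $\beta_i=58$ for $i\ge2$. Let $p_i^\pm$ be the total power radiated by antenna $\pm$ of this cell, and set $p_{n+1}^\pm\triangleq1/2$.

Stage $i$ also has four *auxiliary* cells, each with budget $12$. Their transmitters are heard only in their own cells. The table gives the weight $\mu$ of their users, and the noise plus out-of-cell interference $\ell^\pm$ of user $\pm$.

| Cell | $\mu$ | $\ell^+$ | $\ell^-$ |
|---|---|---|---|
| (a) | $2$ | $\frac32+2p_i^++p_{i+1}^-$ | $\frac32+2p_i^-+p_{i+1}^-$ |
| (b) | $1$ | $\frac52+p_i^+$ | $\frac52+p_i^-$ |
| (c) | $1$ | $\frac12+p_{i+1}^+$ | $\frac{17}2+p_{i+1}^-$ |
| (d) | $56$ | $\frac12+p_i^+$ | $\frac12+p_i^-$ |

Each entry involves at most one antenna of any transmitter. It is realized by cross channels equal to $1$ or $\sqrt2$ times a coordinate vector, with the constant term as the noise variance. All parameters thus come from a fixed finite set.

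**Lemma 5.** *Every optimal precoder of $\mathcal N_n$ has $p_i^\pm=1/2$ for all $i$. For each $t\in(0,1/2]$, there is a feasible precoder $W^{[t]}$, using full power and serving every user, with $p_1^+=1/2+t$ and*
$$\delta(W^{[t]})\le t^{2^{n+1}},\qquad\varepsilon(W^{[t]})\ge t/2 .\tag{7}$$

*Proof.* *Step 1: Reduction to the primary powers.* Suppose that an auxiliary cell radiates powers $z^\pm$ from its antennas. Its weighted rate is at most $\mu\sum_\pm\log(1+z^\pm/\ell^\pm)$, where $z^++z^-\le12$. A primary user has $T_k=\frac12+p_i^\pm$ and $I_k\ge\frac12$. The inequality of arithmetic and geometric means now gives $F(W)\le\Lambda(p)$, where
$$\Lambda(p)\triangleq\sum_{i,\pm}\beta_i\log(1+2p_i^\pm)+\sum_{\text{auxiliary}}\mu\log\frac{\big(6+\frac12(\ell^++\ell^-)\big)^2}{\ell^+\ell^-}.$$
Equality is attained by sending each stream on its own antenna and choosing $z^\pm=6\mp\frac12(\ell^+-\ell^-)$. These powers are positive because $|\ell^+-\ell^-|\le9$. Hence $V=\max\Lambda$.

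*Step 2: Full power is necessary.* Cell (d) and $56$ units of the primary weight together contribute a constant plus $112\log(13+p_i^++p_i^-)$. The derivative of this term in either power is at least $8$.

The remaining negative contributions to that derivative come from cells (a) and (b) of stage $i$, and from cells (a) and (c) of stage $i-1$. Their total magnitude is at most
$$\tfrac83+\tfrac25+\tfrac83+2<8 .$$
Thus $\Lambda$ is strictly increasing in every primary power. We may restrict to $p_i^\pm=\frac12\pm x_i$, with $|x_i|\le\frac12$ and $x_{n+1}=0$.

*Step 3: The squaring identity.* Write $u=x_i^2$, $y=x_{i+1}$ and $D=(3-y)^2-4u$. Up to additive constants, cells (a)–(d) contribute, respectively,
$$4\log(9-y)-2\log D,\quad-\log(9-u),\quad-\log\big[(1+y)(9-y)\big],\quad-56\log(1-u).$$
Primary cell $i$ contributes $\beta_i\log(1-u)$. Assign $57$ units of this weight to stage $i$ and, when $i\ge2$, the remaining unit to stage $i-1$. Then
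$$\Lambda=\text{const}+\sum_{i=1}^nG(x_i^2,x_{i+1}),\qquad G(u,y)\triangleq\log\frac{(1-u)(1-y)(9-y)^3}{(9-u)D^2}.$$
Expanding both sides verifies the identity
$$(9-u)D^2-(1-u)(1-y)(9-y)^3=8(y-u)^2(27-10y+y^2-2u).\tag{8}$$
For $0\le u\le\frac14$ and $|y|\le\frac12$, every factor in $G$ is positive, as is the last factor in (8). Hence $G\le0$, with equality exactly when $y=u$.

The maximizers therefore satisfy $x_{i+1}=x_i^2$ for all $i$. Since $x_{n+1}=0$, they have $x_1=\dots=x_n=0$.

*Step 4: The nearly optimal curve.* Let $W^{[t]}$ attain equality in Step 1 for $x_i=t^{2^{i-1}}$, $1\le i\le n$. Every term $G$ vanishes except the last. By (8),
$$-G(u,0)=-\log\Big(1-\frac{8u^2(27-2u)}{(9-u)(9-4u)^2}\Big)\le-\log\Big(1-\frac{u^2}2\Big)\le u^2 .$$
Thus $\delta(W^{[t]})\le x_n^4=t^{2^{n+1}}$. Finally, $\sqrt{p_1^+}$ is a $1$-Lipschitz function of $W$, so
$$\varepsilon(W^{[t]})\ge\sqrt{1/2+t}-\sqrt{1/2}\ge t/2 .\qquad∎$$

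### B. The Exponent of a Network

**Theorem 1.** *For all $M\ge2$ and $K\ge10$,*
$$24^{-(2M+3)K}\le\eta(M,K)\le2^{-\lfloor K/10\rfloor-1}.$$
*In particular, $\eta(M,K)=2^{-\Theta(K)}$ for every fixed $M\ge2$.*

*Proof.* Take $n=\lfloor K/10\rfloor$ and let $t\to0$ in (7). No exponent above $2^{-n-1}$ is admissible for $\mathcal N_n$. To reach the prescribed $M$ and $K$, add antennas with zero channels, and add users with their own transmitters and zero channels. The proof of Lemma 5 is unaffected.

For the lower bound, give each transmitter one real slack coordinate. This turns $\mathcal W$ into a product of spheres in at most $(2M+1)K$ real variables. Apply Lemma 1 with the $2K$ functions $y=(1/T_k,1/I_k)_k$. Their graph is defined by equations of degree at most $3$. The Euclidean gradient of $F$ has degree $2$ in $(W,y)$, so the tangential gradient has degree at most $4$. We may thus take $d=4$. Discarding the slack coordinates does not increase distances. ∎

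The same network limits how quickly WMMSE can reduce the distance error. We use the standard description of the algorithm [4], [8, Proposition 2]. The iterate $W^{j+1}$ maximizes over $\mathcal W$ a concave quadratic $Q_j\le F$ with $Q_j(W^j)=F(W^j)$. The second-order part of $Q_j$ is $-\sum_k\nu_k(W^j)(T_k(W)-\sigma_k^2)$.

**Corollary 1.** *On $\mathcal N_n$, WMMSE started at $W^0=W^{[1/4]}$ satisfies $\varepsilon(W^j)>1/16$ for all $j<4^{2^{n+1}-4}$.*

*Proof.* Let $k$ be user $+$ of the first primary cell, and put $r_j=\sqrt{p_1^+(W^j)}$. Since $W^{j+1}$ maximizes $Q_j$ over a convex set,
$$F(W^{j+1})-F(W^j)\ge Q_j(W^{j+1})-Q_j(W^j)\ge\nu_k(W^j)(r_{j+1}-r_j)^2 .$$
In particular, $\delta(W^j)\le\delta(W^0)\le1$. Step 1 of Lemma 5 gives $57\log(2I_k)\le\delta$, so $I_k(W^j)\le0.51$. Whenever $r_j^2\ge1/2$, we also have $T_k(W^j)\ge1$, and hence $\nu_k(W^j)\ge1$.

Let $N$ be the first index with $r_N\le\sqrt{1/2}+1/16$, possibly infinite. Every earlier iterate has $\varepsilon>1/16$. If $N$ is finite, then $r_0\ge\sqrt{1/2}+1/8$ and the Cauchy–Schwarz inequality give
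$$16^{-2}\le N\sum_{j<N}(r_{j+1}-r_j)^2\le N\delta(W^0)\le N\,4^{-2^{n+1}}.\qquad∎$$

For $n=4$, that is, for $40$ users, the bound is $4^{28}>10^{16}$ iterations. This is consistent with [8], because these iterates are already nearly stationary.

### C. The Exponent of a Single Transmitter

For fixed $M$, the decay in Theorem 1 cannot occur with one transmitter.

**Theorem 2.** *For all $M$ and $K$, we have $\eta_1(M,K)\ge48^{-3(M^2+1)}$.*

*Proof.* If all channels vanish, there is nothing to prove. If some $h_k=0$, setting $w_k=0$ does not decrease $F$, and by Lemma 2 it moves $W$ by at most $C\sqrt\delta$. We may therefore assume that all $h_k$ are nonzero. By Lemma 2 again, it suffices to treat unit precoders with small gap $\delta$ and with $h_k^{\mathsf H}w_k\ge0$.

Put $q=\nu(W)/\lambda(W)$. By (4), $\|W-W_q\|\le C\sqrt\delta$. Since $F$ is Lipschitz on $\mathcal W$,
$$\Delta\triangleq V-U(q)\le C\sqrt\delta .$$

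*Step 1: Reduction to $M^2+1$ users.* Let $\Sigma(q)=\mathbf I+\sum_jq_jh_jh_j^{\mathsf H}$ and $\chi_k=h_k^{\mathsf H}\Sigma(q)^{-1}h_k$. Consider the polytope
$$\Pi=\{q'\in\mathcal Q:\Sigma(q')=\Sigma(q)\}.$$
On $\Pi$, the Sherman–Morrison formula gives
$$U(q')=-\sum_k\alpha_k\log(1-\chi_kq'_k).$$
Since $\chi_k\ge\|h_k\|^2/\Gamma$, this function is strongly *convex*, with a modulus $2c>0$ that does not depend on $q$.

The polytope $\Pi$ is cut out of the nonnegative orthant by $M^2+1$ real equations. Each vertex therefore has at most $M^2+1$ nonzero entries. Write $q=\sum_i\pi_iq^i$ as a convex combination of vertices. Strong convexity gives
$$\sum_i\pi_i\big[V-U(q^i)+c\|q^i-q\|^2\big]\le\Delta .$$
Hence some vertex $q^\circ$ satisfies $V-U(q^\circ)\le\Delta$ and $\|\sqrt{q^\circ}-\sqrt q\|\le C\Delta^{1/4}$.

*Step 2: The bound on a small face.* Consider the face of $\mathcal Q$ determined by the support of $q^\circ$. There are finitely many faces, so for small $\Delta$ this face contains a global maximizer of $U$.

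Parametrize the face by $q_k=a_k^2$, with $a$ on a unit sphere. Introduce the Hermitian matrix $Y=\Sigma(q)^{-1}$ and, for users in the face, the numbers $\gamma_k=(1-a_k^2h_k^{\mathsf H}Yh_k)^{-1}$. There are at most $3M^2+2$ real variables, and the defining equations have degree at most $4$. Moreover,
$$\frac{\partial U}{\partial a_j}=2a_j\Big(\alpha_j\gamma_jh_j^{\mathsf H}Yh_j-\sum_k\alpha_k\gamma_ka_k^2|h_k^{\mathsf H}Yh_j|^2\Big).$$
The tangential gradient thus has degree at most $8$. Lemma 1 provides a maximizer $q^\star$ with
$$\|\sqrt{q^\circ}-\sqrt{q^\star}\|\le C\Delta^{\eta_0},\qquad\eta_0=48^{-(3M^2+2)}.$$
Applying (4) with $q'=q^\star$ gives $\varepsilon(W)\le C\delta^{\eta_0/2}$, which proves the theorem. ∎

## IV. Controlling the Oracle Error under Fading

### A. Failure of a Uniform Constant

Theorem 2 supplies an exponent for the model simulated in [1]. The arguments of [1, Section IV] and [5, Section 4.1] also require a constant that is uniform over channels. Under fading, no such constant exists.

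**Proposition 1.** *Let Assumption 1 hold, and fix $\theta$. For all $C,\eta>0$, there is a precoder $W\in\mathcal W$ such that $\varepsilon(W)>C\delta(W)^\eta$ with positive probability.*

*Proof.* Take $h_1$ and $h_2$ parallel and nonzero, and all other channels zero. Choose the gains so that the single-user rates $R_k=\alpha_k\log(1+\|h_k\|^2)$ satisfy $R_1=R_2+\gamma$ for a small $\gamma>0$.

Let $p_k$ be the power of $w_k$ along the common direction, and let $p=\sum_kp_k$. For fixed $p>0$, the rate of user $k$ is convex in $p_k$ and vanishes at $0$. It is therefore at most $(p_k/p)\alpha_k\log(1+p\|h_k\|^2)$. Hence every optimal precoder gives all power to user 1.

The matched precoder serving only user 2 has $\delta=\gamma$ and $\varepsilon=\sqrt2$. The optimal value is continuous in $H$, and the optimal set is upper semicontinuous. Thus $\delta\le2\gamma$ and $\varepsilon\ge1$ on an open set of channels, which has positive probability by (A1) and (A2). Choose $\gamma$ with $C(2\gamma)^\eta<1$. ∎

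These channels can be taken in a fixed bounded set, so the failure is not caused by Gaussian tails.

### B. A Sharp Averaged Inequality

The bound for iZoSGA involves only the *mean* distance, and this can be controlled. The proof varies the gain of one user at a time and uses the following fact.

**Lemma 6.** *Let $\phi$ be convex, nonincreasing and nonnegative on $(0,\infty)$. For $y>0$, define $c_\phi(y)\triangleq\inf\{s>0:\phi'_+(s)\ge-y\}$. Suppose that $c>0$ and $a_0,a_1,\delta\ge0$ satisfy, for all $s>0$,*
$$\phi(s)\ge\phi(c)-a_0^2(s-c),\qquad\phi(s)\ge\phi(c)-\delta-a_1^2(s-c).$$
*If $J$ is the interval between $a_0$ and $a_1$, then*
$$\int_J2a\,|c_\phi(a^2)-c|\,da\le\delta .$$

*Proof.* Substitute $y=a^2$. If $a_1>a_0$, then $c_\phi(y)\le c$ throughout the range of integration. By Fubini's theorem, the integral equals
$$\int_0^c\big(a_1^2+\phi'(s)\big)_+ds=\sup_{0<s\le c}\big[\phi(c)-\phi(s)-a_1^2(s-c)\big]\le\delta .$$
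If $a_1<a_0$, then $c_\phi(y)\ge c$, and the integral equals $\int_c^\infty(-\phi'(s)-a_1^2)_+ds$. This is the supremum of the same expression over $s\ge c$. ∎

An *oracle* is any random precoder $\widetilde W\in\mathcal W$, jointly distributed with the channel. It need not return a stationary point or depend continuously on $H$.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) There is a constant $C_0$, bounded by a universal polynomial in $M,K,A,\kappa$, such that for every $\theta$, every oracle and every $\tau\in(0,1]$,*
$$\mathbb E\,\varepsilon(\widetilde W)\le C_0\Big(\frac{\mathbb E\,\delta(\widetilde W)}\tau+\tau\log\frac e\tau\Big).\tag{9}$$
*In particular, if $\bar\delta\in(0,1/2]$ and $\mathbb E\,\delta(\widetilde W)\le\bar\delta$, then*
$$\mathbb E\,\varepsilon(\widetilde W)\le4C_0\sqrt{\bar\delta\log(1/\bar\delta)}.\tag{10}$$

*(b) For every $\theta$, there is $c_0>0$ such that, for all sufficiently small $\bar\delta>0$, some oracle satisfies*
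$$\mathbb E\,\delta(\widetilde W)\le\bar\delta,\qquad\mathbb E\,\varepsilon(\widetilde W)\ge c_0\sqrt{\bar\delta\log(1/\bar\delta)}.$$

*Proof of (a).* Almost surely, all channels are nonzero. Write $\delta=\delta(\widetilde W)$, let $\widehat W$ be the normalization of $\widetilde W$, and let $W^\star$ be optimal. By (5),
$$\varepsilon(\widetilde W)\le\frac\delta\tau+\tau AL^2+\sum_kX_k,\qquad X_k\triangleq L\Big|\sqrt{\nu_k(\widehat W)}-\sqrt{\nu_k(W^\star)}\Big|.\tag{11}$$

*Step 1: A bound for each channel.* Fix $k$, write $h_k=ru$ with $\|u\|=1$, and put $c=r^{-2}$. Let $\phi(s)$ be the optimal value when $h_k$ is replaced by $u/\sqrt s$.

For a fixed $W$, only the rate of user $k$ depends on $s$. It has the form
$$\alpha_k\log\frac{s+S_1+S_2}{s+S_2},\qquad S_1,S_2\ge0 .$$
This function is convex and nonincreasing, with derivative $-r^2\nu_k(W)$ at $s=c$. Hence $\phi$ satisfies the hypotheses of Lemma 6 with
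$$a_0=r\sqrt{\nu_k(W^\star)},\qquad a_1=r\sqrt{\nu_k(\widehat W)}.$$
Both numbers are at most $A\Gamma$.

Put $Z=12\Gamma^4/r^2\ge1$, so that $X_k\le Z|a_1-a_0|$. Split $J$ according to whether $2a|c_\phi(a^2)-c|$ exceeds $\tau Z$. Lemma 6 bounds the part where it does, and we obtain
$$X_k\le\frac\delta\tau+\tau Z+\int_\tau^\infty Z\,\mathbf 1\Big\{|c-c_\phi(a^2)|\le\frac{\tau Z}{2a}\Big\}\mathbf 1\{a\le A\Gamma\}\,da .\tag{12}$$
The integral does not depend on the oracle.

*Step 2: Averaging over the gain.* Condition on $u$, on all $m_j$, and on all $h_j$ with $j\ne k$. This fixes $\phi$, and makes $Z$ and $\Gamma$ functions of $c$. Let $\varrho$ be the conditional density of $c$, and set
$$N\triangleq\sup_{c>0}\varrho(c)Z^3A\Gamma .$$

Fix $a$, and write $\zeta=\tau/(2a)$ and $c_a=c_\phi(a^2)$. On the first event in (12), $Z\ge\max\{1,|c-c_a|/\zeta\}$. The second indicator is at most $A\Gamma\min\{1,1/a\}$. The conditional mean of the integrand is therefore at most
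$$N\min\{1,1/a\}\int_{\mathbb R}\min\Big\{1,\frac{\zeta^2}{|c-c_a|^2}\Big\}dc=\frac{2\tau N}a\min\{1,1/a\}.$$
Integrating over $a$ and taking expectations gives
$$\mathbb EX_k\le\frac{\mathbb E\delta}\tau+\tau\,\mathbb EZ+2\tau\log\frac e\tau\;\mathbb EN .\tag{13}$$

*Step 3: The constants.* The conditional density of $r$ is
$$f(r)\propto r^{2M-1}\exp\big(-(ru-m_k)^{\mathsf H}\Phi_k^{-1}(ru-m_k)\big),$$
and $\varrho(c)=r^3f(r)/2$. Thus $N=864A\sup_r\psi(r)$, where $\psi=f(r)r^{-3}\Gamma^{13}$.

The function $\psi$ vanishes at infinity, so $\sup\psi\le\int_0^\infty|\psi'|$. Since $|(\log\Gamma)'|\le1$ almost everywhere,
$$\mathbb EN\le864A\;\mathbb E\Big[r^{-3}\Gamma^{13}\Big(\frac{2M-4}r+2\kappa\|\xi_k\|+13\Big)\Big].$$

Consequently $\mathbb EN$, $\mathbb EZ$ and $\mathbb EL^2$ are bounded, up to polynomial factors, by sums of terms
$$\mathbb E\big[r^{-j}\Gamma^{13}(1+\|\xi_k\|)\big].$$
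Here $j\in\{2,3\}$, or $j=4$ and $M\ge3$. Apply Hölder's inequality with exponents $7/6$ and $7$.

Any $l$ coordinates of $h_k$ have joint density at most $(\kappa/\pi)^l$. Take $l=2$ when $j\le3$, and $l=3$ when $j=4$. Then $7j/6<2l$, so $\mathbb Er^{-7j/6}$ is polynomially bounded. The other factor involves moments of $\|m_i\|$ and $\|\xi_i\|$ of order at most $189$, which are polynomially bounded by (A2).

Combining (11) and (13) proves (9). The choice $\tau=\sqrt{\bar\delta/\log(1/\bar\delta)}$ gives (10). ∎

*Proof of (b).* The logarithm comes from a user who is close to being worth serving. Write $g_k=\|h_k\|^2$. Choose a channel $H_0$ with $h_1\perp h_2$, with $h_k=0$ for $k\ge3$, and with
$$\alpha_2g_2=\frac{\alpha_1g_1}{1+g_1}>0 .$$
Let $e_1=(1,0,\dots,0)\in\mathcal Q$. The function $U$ is smooth in $(q,H)$. Define
$$\varsigma(H)\triangleq\partial_1U(e_1)-\partial_2U(e_1)=\alpha_1\frac{g_1+|h_1^{\mathsf H}h_2|^2}{1+g_1}-\alpha_2s_2(e_1).$$
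Then $\varsigma(H_0)=0$, and rescaling $h_2$ shows that $\nabla\varsigma(H_0)\ne0$.

At $H_0$, we have $\partial_1U>\partial_kU$ on $\mathcal Q$ for every $k\ge3$. Also, $U$ has negative second derivative along the edge $q_1+q_2=1$. Both properties persist on a small bounded neighborhood $\mathcal O$ of $H_0$. If $H\in\mathcal O$ and $\varsigma(H)>0$, then $e_1$ is therefore the unique maximizer of $U$. By Lemma 4(b), for almost every such $H$, all optimal precoders have $w_2=0$, and $V=\alpha_1\log(1+g_1)$.

Let $v=v_2(e_1)$, and consider the feasible precoder
$$W(a)=\Big(\sqrt{1-a^2}\,\frac{h_1}{\|h_1\|},\ a\frac v{\|v\|},\ 0,\dots,0\Big).$$
Its sumrate is smooth in $(a^2,H)$. Using $|h_2^{\mathsf H}v|^2=s_2(e_1)$ and $\|v\|^2+|h_1^{\mathsf H}v|^2=1$, we compute
$$\frac{\partial F(W(a))}{\partial(a^2)}\Big|_{a=0}=-\frac{\varsigma(H)}{\|v\|^2\big(1+|h_1^{\mathsf H}h_2|^2/g_1\big)}.$$
For the channels above, it follows that
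$$\delta(W(a))\le C(\varsigma a^2+a^4),\qquad\varepsilon(W(a))\ge a .$$

Given a small $\tau>0$, let the oracle return $W(\tau/\varsigma)$ on the event $\mathcal E=\{H\in\mathcal O,\ \varsigma\ge\sqrt\tau\}$. Elsewhere, let it return a measurable selection of optimal precoders. On $\mathcal E$ we have $a^2\le\tau\le\varsigma$. With $J_\tau=\mathbb E[\mathbf 1_{\mathcal E}/\varsigma]$, we obtain
$$\mathbb E\delta\le C\tau^2J_\tau,\qquad\mathbb E\varepsilon\ge\tau J_\tau .$$

The density of $H$ is continuous and positive, and $\varsigma$ can serve as a coordinate near $H_0$. Hence $J_\tau=\Theta(\log(1/\tau))$. Taking $\tau$ to be a small constant times $\sqrt{\bar\delta/\log(1/\bar\delta)}$ completes the proof. ∎

**Remark 1.** In iZoSGA, the state $\omega_t$ is independent of the iterate $\theta_t$. We may therefore apply (9) conditionally on $\theta_t$ and average over the iterations. If the averaged expected gap is at most $\bar\delta\in(0,1/2]$, the error term of [1, Theorem 2] satisfies
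$$\bar\varepsilon\triangleq\frac1{T+1}\sum_{t=0}^T\mathbb E\,\varepsilon(\widetilde W_t)\le4C_0\sqrt{\bar\delta\log(1/\bar\delta)}.$$
This replaces both the unknown exponent and the uniform constant. It does not verify the other hypotheses of that theorem, such as bounded channels and weak concavity.

## V. Conclusions

We have determined how the Łojasiewicz exponent of weighted sumrate maximization depends on the number of users. For a fixed number $M\ge2$ of antennas per transmitter, it is $2^{-\Theta(K)}$ over networks, and it is bounded away from zero for a single transmitter. For a single transmitter under Rician fading, the largest mean distance compatible with a mean gap $\bar\delta$ has exact order $\sqrt{\bar\delta\log(1/\bar\delta)}$.

The negative results concern the distance criterion. They do not imply that iZoSGA or WMMSE achieves a poor sumrate. Three questions remain open: the constant in the exponent of Theorem 1, the true dependence on $M$ in Theorem 2, and whether Theorem 3 extends to several transmitters.
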